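# The Communication Complexity of Covariance Sketching in the Arbitrary Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times d$ matrix $A$ is the sum of $s$ matrices with $w$-bit entries, held by different machines. A coordinator wants a matrix $B$ with $\|A^TA-B^TB\|_2\le\varepsilon\|A\|_F^2$. Huang, Lin, Zhang and Zhang (2021) asked how much communication this takes. We determine the number of bits up to a constant factor for public-coin protocols, assuming that $\varepsilon$ is small, $d\ge2$, $n\gtrsim1/\varepsilon^2$ and $w\gtrsim\log(snd/\varepsilon)$.

If $\|A\|_F$ is known within a factor of two, the answer is $\Theta((d/\varepsilon+1/\varepsilon^2)\,s\log s)$. Two rounds attain this bound, while one round costs $\Theta(d\varepsilon^{-2}s\log s)$. Learning the norm takes one more round and $O(sw)$ bits. For $d\ge2k$ and $n\gtrsim k/\varepsilon^2$, we also obtain tight bounds for sketches with rank-$k$ tail error, for regularized spectral approximation, and for projection-cost-preserving sketches.

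The algorithms make the covariance a linear function of the inputs by publishing a very noisy copy of $A$. The lower bounds allow broadcast. They rest on a general simulation of $s$-machine protocols by two-party protocols, whose information cost on Gaussian inputs is smaller by a factor of order $s\log s$.

**Keywords:** Matrix Sketching, Arbitrary Partition Model, Communication Complexity, Fisher Information, PCA

## 1. Introduction

Many computations on a data matrix $A$ depend only on $A^TA$. A compact approximation of this matrix can be computed once and then used for PCA, regression and related tasks. When the data are spread over many machines, communication is the main cost of building it.

**Covariance sketch.** A covariance sketch is a short matrix $B$ such that $B^TB$ is close to $A^TA$ in spectral norm. Frequent Directions (Liberty, 2013) achieves error $\varepsilon\|A\|_F^2$ with $O(1/\varepsilon)$ rows. When each machine owns entire rows of $A$, Huang et al. (2021) compress these local sketches and communicate $\tilde O(\sqrt s\,d/\varepsilon)$ words in total.

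**Distributed models.** Often no machine owns an entire row. Different sites may record different features, or additions and deletions affecting the same entry. The *arbitrary partition model* of Kannan et al. (2014) covers these cases: machine $i$ holds a share $A^{(i)}$, and $A=\sum_iA^{(i)}$. Local covariance sketches can no longer be merged, because $A^TA$ contains products of different shares, and large shares may cancel. Huang et al. close their paper by asking for the complexity of covariance sketching in this model.

We answer this question. For example, let $\varepsilon=1/d$. Standard sketching methods send order $sd^3$ numbers. We show that, for tall matrices of approximately known norm, $\Theta(d^2s\log s)$ bits are necessary and sufficient.

### 1.1 Preliminaries and Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm and $X^+$ for the pseudoinverse. Put $M=A^TA$ and $\tau_k=\tau_k(A)=\|A-[A]_k\|_F^2$, where $[A]_k$ is a best rank-$k$ approximation. All projections are orthogonal. Information is measured in nats.

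A bound holds *with good probability* if its failure probability can be made any prescribed constant by adjusting the hidden constants. Each algorithm uses a bounded number of such events. We need three standard facts.

**(F1)** If $G$ is a standard Gaussian matrix and $P,Q$ are fixed, then
$$(\mathsf E\|PGQ\|^2)^{1/2}=O(\|P\|_F\|Q\|+\|P\|\|Q\|_F)$$
(see Halko et al., 2011, Section 10). Also, enlarging the covariance of a centered Gaussian vector cannot decrease the expectation of a convex function.

**(F2)** If $\hat\Sigma$ is the empirical covariance of $N$ independent samples from $\mathcal N(0,\Sigma)$, then
$$\mathsf E\|\hat\Sigma-\Sigma\|=O\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N\big)$$
(Koltchinskii and Lounici, 2017).

**(F3)** Let $S$ be a random sign matrix with $q=O(k)$ rows. Put $T=SA/\sqrt q$ and $\mu=\tau_k/k$. With good probability:

1. $\|T(I-P)\|_F^2=(1\pm\frac12)\|A(I-P)\|_F^2$ for every projection $P$ of rank at most $k$ (Cohen et al., 2015; Musco and Musco, 2020, Lemma 6);
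2. $\frac12(M+\mu I)\preceq T^TT+\mu I\preceq\frac32(M+\mu I)$ (Cohen et al., 2016).

### 1.2 Problem Definitions

There are $s\ge2$ machines and a coordinator with no input. The shares have integer entries of absolute value at most $2^w$. Throughout,
$$0<\varepsilon\le\varepsilon_0,\qquad w\ge C_0\log(snd/\varepsilon),$$
where $\varepsilon_0$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one.

In a round, every machine sends a message to the coordinator, which then replies. Protocols use public coins and succeed with probability at least $2/3$ on every input. The cost is the worst-case total number of bits. Local computation is free. Our lower bounds for interactive protocols hold in the stronger *blackboard model*, where everyone sees every message.

**Definition 1.** *Let $k\ge1$. A matrix $B$ with $d$ columns is*

- *an $(\varepsilon,0)$-sketch if $\|B^TB-M\|\le\varepsilon\|A\|_F^2$;*
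- *an $(\varepsilon,k)$-sketch if $\|B^TB-M\|\le\varepsilon\tau_k/k$;*
- *a regularized sketch if $\pm(B^TB-M)\preceq\varepsilon\big(M+\frac{\tau_k}kI\big)$;*
- *a projection-cost-preserving sketch if, for some real $c$ and all projections $P$ of rank at most $k$, $\|B(I-P)\|_F^2+c=(1\pm\varepsilon)\|A(I-P)\|_F^2$.*

The first two notions are those of Huang et al. The other two appear in Cohen et al. (2017) and Cohen et al. (2015), respectively. The *norm promise* says that everyone knows a number $F$ with $\|A\|_F\le F\le2\|A\|_F$.

### 1.3 Previous Results

Random projections are linear, so they apply to arbitrary partitions. They give an $(\varepsilon,0)$-sketch with $O(sd/\varepsilon^2)$ words (Sarlós, 2006), and regularized or projection-cost-preserving sketches with $O(skd/\varepsilon^2)$ words (Cohen et al., 2015, 2016). Following the projection with a randomized range finder (Halko et al., 2011) gives an $(\varepsilon,0)$-sketch with $O(sd/\varepsilon+s/\varepsilon^3)$ real numbers.

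Kannan et al. (2014) and Boutsidis et al. (2016) study PCA in this model. The output there is a single subspace, and the lower bounds have order about $skd$. Woodruff and Zhang (2012) prove a bound of $\tilde\Omega(s/\varepsilon^2)$ for the second frequency moment.

### 1.4 Our Contributions

**Theorem 2.** *Let $d\ge2$ and $n\ge C_0/\varepsilon^2$. Under the norm promise, the communication complexity of an $(\varepsilon,0)$-sketch is*
$$\Theta\Big(\frac d{\varepsilon^2}\,s\log s\Big)\ \text{ with one round},\qquad\Theta\Big(\Big(\frac d\varepsilon+\frac1{\varepsilon^2}\Big)s\log s\Big)\ \text{ with two or more rounds}.$$
*The promise can be established with one additional round and $O(sw)$ bits.*

**Theorem 3.** *Let $k\ge1$, $d\ge2k$ and $n\ge C_0k/\varepsilon^2$. Without any promise, the communication complexities are those in Table 1, and three rounds attain them.*

| Guarantee | Bits |
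|---|---|
| $(\varepsilon,k)$-sketch | $\Theta\big(sk(n+d)w+\frac{kd}{\varepsilon}s\log s\big)$ |
| Regularized sketch | $\Theta\big(skdw+(\frac{kd}{\varepsilon}+\frac{k^2}{\varepsilon^2})s\log s\big)$ |
| Projection-cost-preserving sketch | $\Theta\big(skdw+(\frac{kd}{\varepsilon}+\frac{k^2}{\varepsilon^2})s\log s\big)$ |

*Table 1: Communication complexity under the assumptions of Theorem 3.*

Thus the $\sqrt s$ dependence available for row partitions becomes $s\log s$. An $(\varepsilon,k)$-sketch requires communication linear in $n$, and regularization removes this dependence.

Every message in our protocols is aggregated by addition. The protocols therefore run along a spanning tree of any connected network at the same total cost, and broadcast gives no asymptotic advantage. They also give a space-optimal two-pass algorithm for streams with deletions, when random bits and local computation are free (Corollary 10).

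### 1.5 Other Related Work

The closest work on interaction is by Rahmani et al. (2025). For two parties holding $d_1$ and $d_2$ features of sub-Gaussian samples, they obtain an interactive bound of $\tilde\Theta(d_1d_2/\varepsilon^2)$ and show that interaction helps for unbalanced splits. Their error is relative to the sub-Gaussian parameter rather than the trace, and their shares do not cancel. Our correlation instance belongs to this line of work and uses an inequality of Hadar et al. (2019).

Reductions from many players to two usually gain a factor of $s$ (Phillips et al., 2016). Viola (2015) proves $\Omega(s\log s)$ bounds for modular addition. Braverman et al. (2024) and Braverman and Zamir (2025) obtain logarithmic factors in streaming lower bounds. The latter add up information over scales, an idea that we also use. Our averaging of Fisher information follows the idea of Stam (1959).

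Our encoding combines the linear hashing of Körner and Marton (1979) with layered dithering (Wilson, 2000). Hegazy et al. (2024) have previously used dithering to aggregate vectors with exactly Gaussian error.

## 2. Lower Bounds

For a deterministic blackboard protocol, the inputs producing a given transcript form a product set. Also, if all inputs except the $i$th are fixed, the bits written by machine $i$ form a prefix-free encoding of the transcript. We use both facts repeatedly.

### 2.1 From $s$ Machines to Two

Call a pair $(X,Y)$ of random vectors in $\mathbb R^D$ *admissible* if it is jointly Gaussian, its covariance is at most $2I$, and $\mathsf E(\|X\|^2+\|Y\|^2)\le2D$. It may be degenerate or have nonzero mean. Put $\ell=\ln\frac{s+1}2=\Theta(\log s)$.

**Theorem 4.** *Consider a blackboard protocol on inputs $x_1,\dots,x_s\in\mathbb R^D$ that writes at most $b$ bits. Alice, holding $X$, and Bob, holding $Y$, can use private coins and public coins $Q$ to run it on shares with sum $X+Y+G$, where $G$ is standard Gaussian and independent of $(X,Y)$. They exchange only its transcript $\Pi$. The simulation does not depend on the law of $(X,Y)$, and for every admissible pair,*
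$$I(X,Y;\Pi\mid Q)\le\frac{16b}{s\ell}+1.$$

**Main idea.** Random masks make all ways of distributing the sum look alike. If we spread the sum and its noise over $1/t$ machines, then learning the sum requires each of them to reveal its share at resolution $\sqrt t$. No machine knows $t$, so each must pay for all $\Theta(\log s)$ resolutions.

**Proof.** Include the protocol's coins in $Q$ and fix them. The remaining public coins are as follows.

- A number $t\in\mathcal T=(\frac1{s+1},\frac12]$ with density $1/(t\ell)$. Put $r=\lfloor1/(2t)\rfloor$, so that $2r\le s$ and $r\ge1/(4t)$.
- Uniformly random disjoint sets $S_A,S_B$ of $r$ machines each.
- A Gaussian mask $R$ with covariance $L^2I$ on the subspace $\{x:\sum_ix_i=0\}$, where $L=16sD^2$.
- A standard Gaussian vector $G_0$.

Every machine starts with $R_i+\sqrt{1-2rt}\,G_0/s$. For $i\in S_A$, Alice adds $X/r+\sqrt t\,G_i$, where $G_i$ is a private standard Gaussian. Bob does the same with $Y$ on $S_B$. The sum has the required law. All other shares are public, so the two parties can run the protocol.

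Write $x+_iu$ for the input $x$ with $u$ added to its $i$th share. Let $b_i(x)$ be the number of bits that machine $i$ writes on input $x$. For a standard Gaussian $g$, put $p_{i,t}(\pi\mid x)=\Pr[\Pi(x+_i\sqrt t\,g)=\pi]$, and define
$$J_i(x,t)=\sum_\pi\frac{\|\nabla_{x_i}p_{i,t}(\pi\mid x)\|^2}{p_{i,t}(\pi\mid x)}=\frac1t\,\mathsf E\big\|\mathsf E[g\mid\Pi(x+_i\sqrt t\,g)]\big\|^2\le\frac Dt.\tag{1}$$
The second equality follows by differentiating the Gaussian density. Transcripts of probability zero are omitted; which ones these are does not depend on $x_i$ or $t$.

**Claim 1.** *For every $x$ and $i$,*
$$\int_0^1\mathsf E\,J_i(x+_i\sqrt{1-t}\,g,\,t)\,dt\le2\ln2\cdot\mathsf E\,b_i(x+_ig).$$

**Proof.** Let $W_u$ be Brownian motion in $\mathbb R^D$. For $u<1$, each $Z_u^\pi=p_{i,1-u}(\pi\mid x+_iW_u)$ is a martingale. Itô's formula gives
$$\frac d{du}\mathsf E\sum_\pi Z_u^\pi\ln Z_u^\pi=\frac12\mathsf E\,J_i(x+_iW_u,1-u).$$
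The stochastic integrals have mean zero because, by (1), their integrands are bounded away from $u=1$. The sum on the left starts at minus the entropy of $\Pi(x+_ig)$ and is never positive. By the prefix-free property, that entropy is at most $\ln2\cdot\mathsf E\,b_i(x+_ig)$. ∎

Let $\nu_t$ be the law of the input obtained from $R$ by adding $(X+Y+\sqrt{1-t}\,g)/s$ to every share. Put
$$j_i(t)=\mathsf E_{x\sim\nu_t}J_i(x,t),\qquad j(t)=\frac1s\sum_ij_i(t),\qquad\gamma=\frac1{16sD}.$$

**Claim 2.** *Let $v\in(\mathbb R^D)^s$ be independent of $R$, with $\mathsf E\|v\|^2\le3D$. If $\sum_iv_i$ has the law of $X+Y+\sqrt{1-t}\,g$, then the law of $R+v$ is within total variation distance $\gamma$ of $\nu_t$.*

**Proof.** Let $\bar v$ replace every share of $v$ by their average. Then $R+\bar v\sim\nu_t$. The vector $v-\bar v$ lies in the support of $R$ and has norm at most $\|v\|$. Shifting $R$ by it changes the law by at most $\|v\|/(2L)$. Finally, $\sqrt{3D}/(2L)\le\gamma$. ∎

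Apply Claim 1 to $x\sim\nu_1$, restrict the integral to $\mathcal T$, and average over $i$. Use Claim 2 on both sides, together with (1) and $\sum_ib_i\le b$. This gives
$$\int_{\mathcal T}j(t)\,dt\le2\ln2\Big(\frac bs+\gamma b\Big)+\gamma D\ell\le\frac{2b}s+\gamma D\ell.\tag{2}$$

Now let $f_\pi(x,y)=\Pr[\Pi=\pi\mid X=x,Y=y,Q]$. For a Gaussian measure with covariance at most $2I$, the logarithmic Sobolev inequality (Gross, 1975) states that $\mathsf E[f\ln(f/\mathsf Ef)]\le\mathsf E[\|\nabla f\|^2/f]$. Summing over $\pi$ and averaging over $Q$ gives
$$I(X,Y;\Pi\mid Q)\le\mathsf E\|\nabla\ln f_\Pi(X,Y)\|^2.\tag{3}$$

Put $m_i=\mathsf E[G_i\mid X,Y,Q,\Pi]$. The two components of the gradient in (3) are
$$\frac1{r\sqrt t}\sum_{i\in S_A}m_i\qquad\text{and}\qquad\frac1{r\sqrt t}\sum_{i\in S_B}m_i.$$
By the product property, the $G_i$ are independent given $X,Y,Q,\Pi$. This has two consequences.

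First, for $i\ne i'$ we have $\mathsf E[\langle m_i,m_{i'}\rangle\mid X,Y,Q]=\mathsf E\langle G_i,G_{i'}\rangle=0$.

Second, $m_i$ is unchanged if we also condition on the other $G_{i'}$. By (1), given $t,S_A,S_B$, the mean of $\|m_i\|^2/t$ is therefore the mean of $J_i(\cdot,t)$ at the simulated input with $\sqrt t\,G_i$ removed. Claim 2 applies to that input, so this mean is at most $j_i(t)+\gamma D/t$.

Each machine belongs to $S_A\cup S_B$ with probability $2r/s$. Since $2/r\le8t$, the right side of (3) is at most
$$\mathsf E_t\Big[\frac2r\Big(j(t)+\frac{\gamma D}t\Big)\Big]\le\frac8\ell\int_{\mathcal T}j(t)\,dt+8\gamma D.$$
By (2), this is at most $16b/(s\ell)+16\gamma D\le16b/(s\ell)+1$. ∎

### 2.2 The Terms Involving $\varepsilon$

Consider the following *weak task*. Under the norm promise, output a symmetric matrix $\hat M$ such that
$$|\operatorname{tr}((\hat M-M)P)|\le2\varepsilon F^2\quad\text{for every projection $P$ of rank at most $k$}.\tag{4}$$
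Every sketch in Definition 1 solves it with $\hat M=B^TB$, where we take $k=1$ for an $(\varepsilon,0)$-sketch. For a projection-cost-preserving sketch, subtract the guarantee at $P$ from the guarantee at $0$.

**Theorem 5.** *If $d\ge2k$ and $n\ge C_0k/\varepsilon^2$, the weak task requires $\Omega((kd/\varepsilon+k^2/\varepsilon^2)s\log s)$ bits. For $k=1$, one-round protocols require $\Omega(d\varepsilon^{-2}s\log s)$ bits.*

We use two information inequalities.

The first is a form of Fano's inequality. If an event has probability at least $0.6$ under the joint law of two variables, and at most $q\le1/2$ under the product of their marginals, then their mutual information is $\Omega(\ln(1/q))$.

The second is due to Hadar et al. (2019, Theorems 4 and 5). Let Alice's and Bob's inputs consist of independent pairs of $\rho$-correlated standard Gaussians. For any interactive protocol, let $P^\rho_\Pi$ be the law of the transcript. Then
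$$D_{\mathrm{KL}}(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2I_\rho(X,Y;\Pi).\tag{5}$$

**Proof of Theorem 5.** Consider a protocol of cost $b$. We apply Theorem 4 to matrices $A=X+Y+G$ with $D\le nd$ entries, padded with zeros to size $n\times d$.

Each machine multiplies its real share by a sufficiently large polynomial in $sD/\varepsilon$, rounds it, and clips it to $[-2^w,2^w]$. The shares have second moment $\mathrm{poly}(sD)$, so for large $C_0$ clipping has probability at most $0.01$. In each instance below, $\|A\|_F/F\in[0.6,0.95]$ on the stated concentration event. Rounding then preserves the promise, and after rescaling, (4) holds for the real matrix $A$ with error $3\varepsilon F^2$. Each concentration event has probability at least $0.97$, so all these guarantees hold together with probability at least $0.6$.

*The term $k^2/\varepsilon^2$.* Let $\rho=180\varepsilon$ and $n_0=\lceil Kk/\rho^2\rceil$ for a large constant $K$. Let $O$ be a Haar-distributed orthogonal $k\times k$ matrix. Let $X',Z$ be independent standard Gaussian $n_0\times k$ matrices. Set
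$$Y'=\rho X'O+\sqrt{1-\rho^2}\,Z,\qquad X=[X',0],\qquad Y=[0,Y'],\qquad F^2=6kn_0.$$
Given $O$, the pair $(X,Y)$ is admissible, and the rows of $A$ are independent with covariance $2I+\rho N_O$, where
$$N_O=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
This matrix has eigenvalues $\pm1$, each with multiplicity $k$. By (F2), we may assume $\|M/n_0-2I-\rho N_O\|\le\rho/10$. Also $3\varepsilon F^2/n_0=\rho k/10$. Hence the projection $\hat P$ onto the top $k$ eigenvectors of the leading $2k\times2k$ block of $\hat M$ satisfies $\operatorname{tr}(N_O\hat P)\ge k-4k/10>k/2$.

For a fixed rank-$k$ projection $P$, we have $\operatorname{tr}(N_OP)=2\langle O,P_{12}\rangle$, where the off-diagonal block satisfies $\|P_{12}\|_F^2\le k$. This variable is symmetric about zero. To bound its tail, write a standard Gaussian matrix in polar form $\Gamma=OU$. The factor $U$ is independent of $O$, and $\mathsf EU=\beta I$. Since $\operatorname{tr}U\ge\|\Gamma\|_F^2/\|\Gamma\|$, we have $\beta=\Omega(\sqrt k)$. Jensen's inequality gives $\mathsf Ee^{\beta\langle O,V\rangle}\le e^{\|V\|_F^2/2}$ for every $V$. Therefore
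$$\Pr[\operatorname{tr}(N_OP)>k/2]\le\min\{1/2,\,e^{-\Omega(k^2)}\}.$$
By Fano's inequality, $I(O;\Pi\mid Q)=\Omega(k^2)$.

Given $O$, the entries of $(X'O,Y')$ form independent $\rho$-correlated pairs. At correlation zero, the law of the transcript does not depend on $O$. Use this law as the reference measure and apply (5) for each $O$ and $Q$. Theorem 4 then gives
$$\Omega(k^2)\le I(O;\Pi\mid Q)\le\rho^2\Big(\frac{16b}{s\ell}+1\Big).$$
For small $\varepsilon_0$, this yields $b=\Omega(k^2\varepsilon^{-2}s\log s)$.

*The term $kd/\varepsilon$.* We may assume $d\ge k/\varepsilon$, since otherwise the first term dominates. Let $m=k\lfloor1/(900\varepsilon)\rfloor\le d/900$. Take $X$ standard Gaussian of size $m\times d$, with $Y=0$ and $F^2=3md$.

Splitting a rank-$m$ projection $P$ into $m/k$ pieces gives $|\operatorname{tr}((\hat M-M)P)|\le md/100$. Since $A$ has rank at most $m$, the projection $\hat P$ onto the top $m$ eigenvectors of $\hat M$ satisfies $\|A(I-\hat P)\|_F^2\le md/50$. By concentration, we may assume
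$$\|X\|_F^2\le1.1md,\qquad\|A\|_F^2=(2\pm0.1)md,\qquad\langle X,A\rangle\ge0.95md.$$
Cauchy–Schwarz gives $\langle X\hat P,A\rangle\ge0.8md$, and then $\|X\hat P\|_F^2\ge md/4$.

For fixed $P$, the variable $\|XP\|_F^2$ is chi-squared with $m^2$ degrees of freedom. It reaches $md/4$ with probability at most $2^{m^2/2}e^{-md/16}\le e^{-md/20}$. Thus $I(X;\Pi\mid Q)=\Omega(md)$, and Theorem 4 gives $b=\Omega(md\,s\log s)$.

*One round.* By the first bound, we may assume that $d$ exceeds a large constant. Put $d'=d-1$, $n_0=\lfloor(240\varepsilon)^{-2}\rfloor$ and $F^2=4n_0d'$. Let $X$ have $n_0$ rows, with standard Gaussian entries in its first $d'$ columns and zeros in the last. For a fixed $j\le n_0$, let $Y=\sqrt{n_0d'}\,e_je_d^T$. This pair is admissible, and $\|A\|_F^2$ concentrates near $3n_0d'$.

Let $W$ be the first $d'$ columns of $A$, and let $\xi$ be the last column of $G$. The first $d'$ entries of the last column of $M$ form the vector $\sqrt{n_0d'}\,W_j+W^T\xi$, where $W_j$ is row $j$ of $W$. Dividing the corresponding entries of $\hat M$ by $\sqrt{n_0d'}$ gives a vector $\hat x$. By concentration,
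$$\|\hat x-W_j\|\le12\varepsilon\sqrt{n_0d'}+O(1)\le\sqrt{d'}/10.$$
We may also assume that $\|X_j\|^2$, $\langle X_j,W_j\rangle$ and $\|W_j\|^2/2$ are within one percent of $d'$. Then $\langle X_j,\hat x/\|\hat x\|\rangle\ge\sqrt{d'}/2$. A fixed unit vector achieves this with probability at most $e^{-d'/8}$. Hence $I(X_j;\Pi\mid Q)=\Omega(d)$.

Let $\Pi_A$ be the messages of the machines in $S_A$. In a one-round protocol, the other machines' messages are independent of $(X,\Pi_A)$ given $Q$. Moreover, the law of $(X,\Pi_A,Q)$ does not depend on $j$. As the rows of $X$ are independent,
$$I(X;\Pi_A\mid Q)\ge\sum_jI(X_j;\Pi_A\mid Q)=\Omega(n_0d).$$
Theorem 4 completes the proof. ∎

### 2.3 The Terms Involving $w$

**Lemma 6.** *Let $d\ge2k$ and $n\ge k$, and suppose that $A$ has rank at most $k$. Finding its row space requires $\Omega(skdw)$ bits. Finding $\|A\|_F^2$ exactly requires $\Omega(sknw)$ bits.*

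**Proof.** In both parts, we choose an input distribution and fix the coins by averaging.

For the row space, let the nonzero rows of $A$ be $[I_k,\sum_iZ_i]$. Machine $i$ holds an independent uniform $Z_i\in\{1,\dots,2^w\}^{k\times(d-k)}$, and machine 1 also holds $I_k$. Given the other inputs, the row space determines $Z_i$. By Fano's inequality and the prefix-free property, machine $i$ writes at least $\frac23k(d-k)w-1$ bits in expectation. Sum over $i$.

For the norm, choose a prime $p\in(2^{w-1},2^w]$ and put $N=nk$. The first $k$ columns of share $i$ form an independent uniform vector $x_i\in\{0,\dots,p-1\}^N$, and the other columns are zero. Let $\omega$ be a primitive $p$th root of unity and let $\chi=\omega^{\|\sum_ix_i\|^2}$. Success probability $2/3$ implies
$$\sum_{\mathcal R}|\mathsf E[\chi\mathbf 1_{\mathcal R}]|\ge1/3,$$
where $\mathcal R$ ranges over the at most $2^b$ product sets of the protocol.

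Relabel the sides of $\mathcal R$ so that their densities satisfy $\alpha_1\ge\dots\ge\alpha_s$. With $x_3,\dots,x_s$ fixed, $\chi$ equals $\omega^{2\langle x_1,x_2\rangle}$ up to unimodular factors depending on only one variable. The matrix $(\omega^{2\langle x_1,x_2\rangle})$ has norm $p^{N/2}$. Therefore
$$|\mathsf E[\chi\mathbf 1_{\mathcal R}]|\le p^{-N/2}\frac{\Pr[\mathcal R]}{\sqrt{\alpha_1\alpha_2}}\le p^{-N/2}\Pr[\mathcal R]^{1-1/s}.$$
Hölder's inequality gives $1/3\le p^{-N/2}2^{b/s}$, so $b=\Omega(sNw)$. ∎

When $A$ has rank at most $k$, each sketch in Table 1 determines its row space. For a projection-cost-preserving sketch of the rank-$k$ inputs above, take any $P$ minimizing $\|B(I-P)\|_F$. An $(\varepsilon,k)$-sketch also determines $M$ exactly. Theorem 5 and Lemma 6 therefore prove all the lower bounds in Theorems 2 and 3.

## 3. Randomized Algorithms

The algorithms use the following primitive, proved in Section 4. It accepts real shares of any magnitude.

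**Lemma 7 (Noisy sum).** *Let the machines hold vectors in $\mathbb R^N$ with sum $x$. Suppose that everyone knows $\sigma>0$ and a set $\mathcal K$ that is covered by $2^h$ balls of radius $\sigma\sqrt N$ and has diameter at most $2^h\sigma\sqrt N$. There is a one-round protocol with $O(h+N\log s)$ bits per machine, and a random vector $g$ that is standard Gaussian for every input, with the following property. If $x\in\mathcal K$, then with good probability everyone learns $x+\sigma g$.*

In particular, if $\|x\|=O(\sigma\sqrt N)$, the total cost is $O(Ns\log s)$. Each call uses fresh coins. We analyze the execution in which every call returns $x+\sigma g$, and add the probabilities that a call fails.

### 3.1 Covariance Error $\varepsilon\|A\|_F^2$

**Theorem 8.** *Let $A$ be a sum of real shares, and let $F\ge\|A\|_F$ be known. For every integer $m\ge1$, a two-round protocol with $O((md+m^2)s\log s)$ bits outputs, with good probability, a matrix $B$ with $O(m)$ rows and $\|B^TB-M\|=O(F^2/m)$.*

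**Main idea.** With $m^2$ measurements, everyone can learn a copy $\tilde A$ of $A$ with noise of order $F/m$ in each entry. Its total error may be far larger than $A$ itself. Nevertheless, $\tilde A^TA$ estimates $M$, and it is linear in the shares.

Entry $(i,j)$ of this estimate has noise proportional to the norm of column $j$ of $A$. Since $M$ is symmetric, we can use whichever of the entries $(i,j)$ and $(j,i)$ is less noisy. In an approximate eigenbasis, this choice gives the desired spectral error.

Scale so that $F=1$. Pad with zero columns so that $d\ge m$, which is within the stated cost. For a $d\times d$ matrix $X$, let $\mathsf U(X)$ keep the entries with $i\le m$ and $i\le j$, halve those on the diagonal, and set the rest to zero.

**Algorithm 1.** Steps 1 and 2 share the first round.

1. Draw a public standard Gaussian $S\in\mathbb R^{m\times n}$. Obtain $Y=SA+G_1/\sqrt d$, and put $\hat\Sigma=Y^TY/m$.
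2. Let $a=\operatorname{vec}(A)$, and draw a public standard Gaussian $\Phi\in\mathbb R^{m^2\times nd}$. Obtain $y=\Phi a+g$. Define $\tilde A$ by $\operatorname{vec}(\tilde A)=\Phi^Ty/m^2$.
3. Change the basis of $\mathbb R^d$ so that $\hat\Sigma$ is diagonal with nonincreasing entries.
4. Let $Z=\mathsf U(\tilde A^TA)=\sum_i\mathsf U(\tilde A^TA^{(i)})$. Apply Lemma 7 to its first $m$ rows with $\sigma=1/(m\sqrt d)$. Pad the result with zero rows to get $\hat Z$, and put $\hat M=\hat Z+\hat Z^T$.

The analysis uses the basis of step 3.

**Claim 3.** *With good probability, $M\preceq\operatorname{diag}(h_1,\dots,h_d)$, where the $h_j$ are nonincreasing, $\sum_{j\le m}h_j=O(1)$, and $h_j=O(1/m)$ for $j>m$.*

**Proof.** The rows of $Y$ are independent with covariance $\Sigma=M+I/d$, and $\operatorname{tr}\Sigma\le2$. Let $\lambda=K/m$ for a large constant $K$. After multiplication by $(\Sigma+\lambda I)^{-1/2}$, their covariance has norm at most $1$ and trace at most $2m/K$. By (F2), $\hat\Sigma-\Sigma\succeq-\frac12(\Sigma+\lambda I)$ with good probability. Hence $M\preceq2\hat\Sigma+\lambda I$. Finally, $\hat\Sigma$ has rank at most $m$ and expected trace at most $2$. ∎

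**Claim 4.** *We can write $\tilde A=\alpha A+\beta G$, where $G$ is standard Gaussian and independent of step 1. With good probability, $|\alpha-1|$ and $\beta$ are $O(1/m)$.*

**Proof.** Put $a'=(a,1)$ and $\Phi'=[\Phi,g]$, so that $y=\Phi'a'$. Let $P$ be the projection orthogonal to $a'$, and let $\chi=\|y\|/\|a'\|$. Then
$$\Phi'^Ty=\chi^2a'+P\Phi'^Ty.$$
Since $\Phi'P$ is independent of $y$, the vector $P\Phi'^Ty/\|y\|$ has law $\mathcal N(0,P)$. Add $\zeta a'/\|a'\|$ to it, with an independent $\zeta\sim\mathcal N(0,1)$, to obtain a standard Gaussian $g'$. This gives
$$\Phi'^Ty=(\chi^2-\zeta\chi)a'+\|y\|g'.$$
Drop the last coordinate and divide by $m^2$. The bounds follow because $\chi^2$ is chi-squared with $m^2$ degrees of freedom and $\|a'\|^2\le2$. The independent change of basis preserves the law of $G$. ∎

**Claim 5.** *Given the event of Claim 3, $\mathsf E\|\mathsf U(G^TA)\|^2=O(1)$.*

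**Proof.** The squared norm of a matrix is at most the sum of the squared norms of its column blocks.

The columns after the $m$th form the block $G_{\le m}^TA_{>m}$, where subscripts select columns. Since $\|A_{>m}\|^2=O(1/m)$ and $\|A_{>m}\|_F\le1$, (F1) bounds its expected squared norm by $O(1)$.

The rows of $G^TA$ are independent with covariance $M$. For the first $m$ columns, Gaussian comparison lets us replace entry $(i,j)$ by an independent $\mathcal N(0,h_j)$ variable. After applying $\mathsf U$, the columns with $2^u\le j<2^{u+1}$ have fewer than $2^{u+1}$ nonzero rows, and their entries have variance at most $h_{2^u}$. By (F1), this block has expected squared norm $O(2^uh_{2^u})$. Monotonicity gives
$$\sum_{2^u\le m}2^uh_{2^u}\le2\sum_{j\le m}h_j=O(1).\qquad∎$$

**Proof of Theorem 8.** *Error.* Let $M_>$ keep the entries of $M$ with both indices above $m$. Then $\mathsf U(M)+\mathsf U(M)^T=M-M_>$, and $\|M_>\|=O(1/m)$ by Claim 3. By Claim 4,
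$$Z=\alpha\,\mathsf U(M)+\beta\,\mathsf U(G^TA).\tag{6}$$
The second term has norm $O(1/m)$ by Claim 5. The noise in step 4 has norm $O(\sigma\sqrt d)=O(1/m)$. Since $|\alpha-1|=O(1/m)$, we get $\|\hat M-M\|\le\eta$ for a known $\eta=\Theta(1/m)$.

Discard the eigenvalues of $\hat M$ that are at most $2\eta$; all of them are at least $-\eta$. By Weyl's inequality and $\operatorname{tr}M\le1$, at most $1/\eta$ eigenvalues remain. Factoring the result gives $B$ with error at most $3\eta$.

*Communication cost.* With good probability, $\|SA\|_F=O(\sqrt m)$ and $\|\Phi a\|=O(m)$. The first round therefore costs $O((md+m^2)s\log s)$.

In step 4, the covering radius is $\sigma\sqrt{md}=1/\sqrt m$. The second term of (6) has rank at most $m$, so its Frobenius norm is $O(1/\sqrt m)$. Row $i$ of $\mathsf U(M)$ has norm at most that of the principal submatrix of $M$ on the indices $j\ge i$. This is at most $h_i=O(1/i)$.

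So, for a constant $K$, we may take $\mathcal K$ to be the set of sums $Z_1+Z_2$ in which row $i$ of $Z_1$ has norm at most $K/i$ and $\|Z_2\|_F\le K/\sqrt m$. Cover each row of $Z_1$ at radius $1/(2m)$, and cover $Z_2$ at radius $1/(2\sqrt m)$. The number of balls is at most
$$(1+4K)^{md}\prod_{i\le m}(1+4Km/i)^d=2^{O(md)},$$
because $m^m/m!\le e^m$. The diameter of $\mathcal K$ is $O(1)$. Hence step 4 costs $O(md\,s\log s)$. ∎

**Proof of the upper bounds in Theorem 2.** For two rounds, take $m=O(1/\varepsilon)$ in Theorem 8.

For one round, run only step 1, without padding and with $O(1/\varepsilon^2)$ rows. By (F2), $\hat\Sigma-I/d$ is within any desired constant multiple of $\varepsilon$ from $M$. Truncate and factor it as above.

To establish the promise, sum exactly the inner products of the vectorized shares with $O(1)$ random sign vectors. Their mean square estimates $\|A\|_F^2$ (Alon et al., 1999), at a cost of $O(sw)$ bits. ∎

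### 3.2 Covariance Error $\varepsilon\|A-[A]_k\|_F^2/k$

Apply (F3) to $A^T$. In the first round, everyone learns the integer matrix $C=AS^T\in\mathbb Z^{n\times q}$ exactly, using $O(sknw)$ bits. Put $F^2=2\tau_k(C)/q$, so that $F^2\le3\tau_k(A)$.

Let $P$ project onto the top $\min\{k,\operatorname{rank}C\}$ left singular vectors of $C$. By (F3), $\|(I-P)A\|_F\le F$. Hence $E=(I-CC^+)A$ also satisfies $\|E\|_F\le F$, and
$$M=(C^TA)^T(C^TC)^+(C^TA)+E^TE.$$
The machines send their shares of the integer matrix $C^TA$ exactly, using $O(skdw)$ bits. In parallel, they apply Theorem 8 to their shares of $E$ with $m=O(k/\varepsilon)$. If $F=0$, then $E=0$ and this step is skipped.

Stacking the two factors gives an $(\varepsilon,k)$-sketch in three rounds. Since $k^2\varepsilon^{-2}\log s=O(knw)$, the cost matches the first row of Table 1.

### 3.3 Regularized Sketches

In the first round, everyone learns $SA$ from (F3) exactly, using $O(skdw)$ bits. Put $H=T^TT+(\tau_k(T)/k)I$. The two parts of (F3) give
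$$\tfrac14(M+\mu I)\preceq H\preceq\tfrac94(M+\mu I).$$
The machines hold shares of $A'=A(H^+)^{1/2}$, and $A=A'H^{1/2}$. Moreover,
$$\|A'\|_F^2\le4\operatorname{tr}\big(M(M+\mu I)^+\big)\le8k.$$
Indeed, the top $k$ eigenvalues of $M$ contribute at most $k$ to this trace, and so do the remaining ones. This includes the case $\mu=0$.

Theorem 8 with $m=O(k/\varepsilon)$ gives $B'$ with $\|B'^TB'-A'^TA'\|\le\varepsilon/3$. Then $B=B'H^{1/2}$ satisfies
$$\pm(B^TB-M)\preceq\tfrac\varepsilon3H\preceq\varepsilon(M+\mu I).$$
This proves the upper bound in the second row of Table 1.

## 4. Bit Complexity for Communication Costs

Each machine rounds its share to a random grid, chosen so that the rounding error is exactly Gaussian. The grid spacings are powers of two, so the rounded shares can be added inside one linear hash.

**Proof of Lemma 7.** Scale so that $\sigma=1$.

*Rounding.* Let $\xi$ be the norm of a standard Gaussian vector in $\mathbb R^3$. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence a uniform point of $[-\xi/\sqrt s,\xi/\sqrt s)$ has law $\mathcal N(0,1/s)$.

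Cut this interval into consecutive pieces according to the binary expansion of its length. Choose a piece $\mathcal I$ with probability proportional to its length $\delta$. A uniform point of $\mathcal I$ still has law $\mathcal N(0,1/s)$, and $\delta$ is a power of two. The pieces of length at most $u$ have total length at most $2u$, so
$$\Pr[\delta\le u]\le u\sqrt s\,\mathsf E[1/\xi]\le u\sqrt s.$$

For each machine $i$ and coordinate $j$, publicly draw an independent such interval $\mathcal I_{ij}$, of length $\delta_{ij}$, and a uniform offset $u_{ij}\in[0,\delta_{ij})$. Machine $i$ selects the unique $y_{ij}\in u_{ij}+\delta_{ij}\mathbb Z$ with $y_{ij}-x_j^{(i)}\in\mathcal I_{ij}$. This difference is uniform on $\mathcal I_{ij}$. Thus $y_j=\sum_iy_{ij}$ defines a vector $y=x+g$ with $g$ standard Gaussian.

*Counting.* Put $\delta_j=\min_i\delta_{ij}$. The numbers $z_j^{(i)}=(y_{ij}-u_{ij})/\delta_j$ are integers, and $z=\sum_iz^{(i)}$ determines $y$. Since $\Pr[\delta_j\le u]\le s^{3/2}u$, we have $\mathsf E\log_2(1+1/\delta_j)=O(\log s)$. So, for a constant $K$ and with good probability,
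$$\Lambda:=\sum_j\log_2(1+1/\delta_j)\le KN\log s,\qquad\|g\|\le K\sqrt N.$$

Call an integer vector a *candidate* if the corresponding $y$ is within $K\sqrt N$ of $\mathcal K$. A ball of radius $O(\sqrt N)$ meets $2^{O(N)}$ unit grid cubes, and each cube accounts for at most $2^\Lambda$ candidates. There are therefore $2^{O(h+N\log s)}$ candidates. By the diameter assumption, their coordinates differ by at most $2^{O(h+N\log s)}$.

*Hashing.* Choose a prime $p=2^{O(h+N\log s)}$ exceeding both bounds by a large constant factor. Publicly draw a uniform $v\in\mathbb F_p^N$. Machine $i$ sends $\langle v,z^{(i)}\rangle\bmod p$, and the coordinator returns the sum.

Distinct candidates are distinct modulo $p$, so each wrong candidate has the same hash as $z$ with probability $1/p$. By a union bound, everyone identifies $z$ with good probability. ∎

## 5. Constrained PCA and Streaming

A projection-cost-preserving sketch solves PCA under any constraint on the subspace, even one chosen after the communication ends. Minimizing $\|B(I-P)\|_F^2$ over any family of projections of rank at most $k$ gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate solution for $A$. Examples include sparse PCA with reconstruction loss and $k$-means clustering of the columns (Cohen et al., 2015).

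The next lemma is a version of an implication used by Cohen et al. (2017). Together with Section 3.3, it completes the proof of Theorem 3.

**Lemma 9.** *A regularized sketch with accuracy $\varepsilon/4$ is a projection-cost-preserving sketch with accuracy $\varepsilon$.*

**Proof.** Let $\Delta=B^TB-M$. Let $P^*$ be an optimal rank-$k$ projection for $A$, and set $c=-\operatorname{tr}(\Delta(I-P^*))$. Given $P$, let $W$ project onto the sum of the ranges of $P$ and $P^*$. Then
$$\|B(I-P)\|_F^2+c-\|A(I-P)\|_F^2=\operatorname{tr}(\Delta(W-P))-\operatorname{tr}(\Delta(W-P^*)).$$
Both $W-P$ and $W-P^*$ are projections of rank at most $k$. The two traces are therefore at most $\frac\varepsilon4(\|A(I-P)\|_F^2+\tau_k)$ and $\frac\varepsilon4\cdot2\tau_k$ in absolute value. Finally, $\tau_k\le\|A(I-P)\|_F^2$. ∎

Now consider streams of signed integer updates to the entries of $A$, with length and magnitudes bounded by a sufficiently large polynomial in $nd$. We count the bits retained between updates, and allow free access to a random string.

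**Corollary 10.** *Let $d\ge2$ and $n\ge C_0/\varepsilon^2$. In this streaming model, an $(\varepsilon,0)$-sketch can be computed in two passes with $O((d/\varepsilon+1/\varepsilon^2)\log(nd))$ bits. Every $p$-pass algorithm needs $\Omega((d/\varepsilon+1/\varepsilon^2)\log(nd)/p)$ bits.*

**Proof.** For the upper bound, treat each update as a machine and store the running hashes from Lemma 7.

The norm is not yet known during the first pass. We therefore run steps 1 and 2 on the unscaled matrix, with polynomially larger sets $\mathcal K$, and estimate $F$ in parallel. This costs $O(\log(nd))$ bits per coordinate. A nonzero integer matrix has $F\ge1$. After dividing by $F$, we can add public Gaussian noise to reach the variances in Algorithm 1. The second pass runs step 4.

For the lower bound, take $s=nd$ and $w=O(\log(nd))$. Passing a memory of $b'$ bits from machine to machine gives a blackboard protocol of cost $psb'$. Apply Theorem 5. ∎

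For $d\ge1/\varepsilon$, two passes thus achieve the $O(d/\varepsilon)$-word size of Frequent Directions under arbitrary entrywise insertions and deletions.

## 6. Conclusion

We have determined the randomized communication complexity of covariance sketching in the arbitrary partition model up to constant factors, for tall matrices and small $\varepsilon$. For $(\varepsilon,0)$-sketches without the norm promise, the bounds differ by the additive $O(sw)$ cost of estimating the norm. Theorem 4 makes no reference to matrices, and it may apply to other problems on additive shares that tolerate Gaussian noise.

Several questions remain. The decoder in Lemma 7 uses exhaustive search, and an efficient decoder with the same bit cost would be useful. The lower bounds use large cancelling masks, so they do not settle the case of nonnegative shares. We also leave open the complexity for $n\ll k/\varepsilon^2$ and for deterministic protocols.
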